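# A SHORT CONVERGENCE PROOF FOR RELAXATION INERTIAL PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Yang and Zhang introduced an inertial half-space projection algorithm for monotone Lipschitz variational inequalities over a set $C=\{c\le 0\}$ in a Hilbert space. They proved weak convergence when a solution exists, $c$ is convex and weakly lower semicontinuous with Lipschitz gradient, and the mapping $F$ satisfies $\|F\|\le M'\|c'\|$ on $\partial C$. We give a short, self-contained proof under the same hypotheses, using neither multipliers nor maximal monotone operators. Their convergence rate is a by-product. Their strong convergence theorem, for the variant with a contraction, is also proved directly, without one of its summability conditions.

**Key words:** *variational inequality, half-space projection, inertial method, exact penalty, weak convergence, strong convergence*

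**Mathematics Subject Classification:** *65K15, 47J20, 47J25*

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$. The problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\quad\forall x\in C. \tag{1.1}$$

We write $SOL(C,F)$ for the set of such points.

When $C$ is a sublevel set of a convex function $c$, projecting onto $C$ can be expensive. Fukushima [7] projected instead onto the half-space obtained by linearizing $c$. Extragradient methods of this kind were studied by Censor, Gibali and Reich [4], by He and Wu [8] and, with inertia, by Cao and Guo [3]. Zhang, Yang and Zhang [20] replaced the second projection of such methods by the correction step of Tseng [17]. Under Assumptions 3.1–3.3 below, their main result is weak convergence [20, Theorem 3.7]. They also obtain a rate [20, Theorem 3.8] and strong convergence of a viscosity variant [20, Theorem 4.8].

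The proofs in [20] rest on the He–Xu characterization of solutions by a multiplier [9], Rockafellar's maximality theorem [14], and lemmas of Alvarez–Attouch [1], Opial [13] and Saejung–Yotkaew [15]. General results on inertial iterations, such as [6, 10], do not remove the problem-specific work, since they assume a descent property and a condition on weak cluster points.

In this paper, all three theorems are proved under the same assumptions from the textbook facts listed in Section 2. The usual outline, a descent estimate followed by a study of cluster points, is kept. There are four simplifications.

1. Testing (1.1) along one explicit direction replaces the He–Xu theorem and the estimate of its multiplier (Lemma 3.4).
2. A single inequality, (3.4), gives both the descent estimate and the identification of cluster points. Normal cones and maximality are not needed.
3. One induction, (3.6), gives convergence of the distances to solutions, vanishing of the residuals and the rate. These take three separate arguments in [20].
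4. For strong convergence, the residual stays inside the main recursion. This removes both the separate residual estimate and the lemma of [15].

Several of the underlying ideas are known. Lemma 3.4 is an exact penalty inequality in the spirit of [5]. Estimate (3.3) is from [20], Lemma 2.1 is Minty's [11], and the identity used for Lemma 3.5(i) is familiar from the work of Solodov and Svaiter [16]. The induction adapts the geometric summation of [1], and uniqueness of the weak cluster point is Opial's argument [13]. Section 4 uses the viscosity scheme of Moudafi [12] and a recursion of the type in Xu [18]. We recall the device in item 4 from work on split fixed point problems, such as [19]. Whatever is needed from these sources is proved below.

## 2 Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$, and $[t]_+:=\max\{t,0\}$. A mapping $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

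We use the following standard facts [2]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences, and weakly convergent sequences are bounded. A contraction of $\mathcal H$ has a unique fixed point. The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle w-P_D(w),x-P_D(w)\rangle\le0,\quad\forall w\in\mathcal H,\ x\in D. \tag{2.1}$$

A convex Gâteaux differentiable function $c$ satisfies

$$c(x)+\langle c'(x),y-x\rangle\le c(y),\quad\forall x,y\in\mathcal H. \tag{2.2}$$

**Lemma 2.1** ([11])**.** *Let $F$ be monotone and continuous. A point $q\in C$ belongs to $SOL(C,F)$ if and only if $\langle F(x),x-q\rangle\ge0$ for all $x\in C$. In particular, $SOL(C,F)$ is closed and convex.*

*Proof.* Necessity follows from monotonicity. For sufficiency, apply the inequality at $q+t(x-q)\in C$, divide by $t$, and let $t\downarrow0$. The condition describes the intersection of $C$ with a family of closed convex sets, which gives the last assertion. □

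## 3 Weak Convergence Algorithm

From now on $C:=\{x\in\mathcal H\mid c(x)\le0\}$, and the following hypotheses of [20] are in force.

**Assumption 3.1.** $SOL(C,F)\ne\emptyset$.

**Assumption 3.2.** $F$ is monotone on $\mathcal H$ and has Lipschitz constant $L$.

**Assumption 3.3.** The function $c:\mathcal H\to\mathbb R$ is convex, weakly lower semicontinuous and Gâteaux differentiable, and $c'$ has Lipschitz constant $L_1$. For some $M'>0$, the bound $\|F(x)\|\le M'\|c'(x)\|$ holds on the boundary $\partial C$.

### 3.1 Algorithm and Convergence Analysis

**Algorithm 3.1** ([20])**.** Fix $x_0,x_1\in\mathcal H$, $\sigma>0$, $\gamma,\mu\in(0,1)$ and $\alpha\in[0,1)$, and put $M=M'L_1$. For $k\ge1$, proceed as follows.

**Step 1.** Put $\omega_k=x_k+\alpha_k(x_k-x_{k-1})$, where $\alpha_k=\min\{\alpha,\,k^{-2}\|x_k-x_{k-1}\|^{-2}\}$, read as $\alpha$ when $x_k=x_{k-1}$.

**Step 2.** Put $C_k=\{x\in\mathcal H\mid c(\omega_k)+\langle c'(\omega_k),x-\omega_k\rangle\le0\}$. Let $\lambda_k$ be the first of $\sigma,\sigma\gamma,\sigma\gamma^2,\dots$ for which $y_k=P_{C_k}(\omega_k-\lambda_kF(\omega_k))$ satisfies

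$$\lambda_k^2\|F(\omega_k)-F(y_k)\|^2+2M\lambda_k\|\omega_k-y_k\|^2\le\mu^2\|\omega_k-y_k\|^2. \tag{3.1}$$

Put $z_k=y_k+\lambda_k(F(\omega_k)-F(y_k))$.

**Step 3.** Stop if $y_k=\omega_k$. Otherwise put $x_{k+1}=z_k$.

Throughout, $r_k:=\|\omega_k-y_k\|$ and $\kappa:=1-\mu^2>0$.

**Remark 3.2.** By (2.2), $C\subseteq C_k$, so the projection exists. Any trial value $\lambda$ with $\lambda^2L^2+2M\lambda\le\mu^2$ passes the test (3.1). The first such value, $\underline\lambda$, does not depend on $k$. Also, (3.1) gives $\|z_k-y_k\|\le r_k$. Hence

$$\lambda_k\ge\underline\lambda>0,\qquad\|\omega_k-z_k\|\le2r_k. \tag{3.2}$$

**Remark 3.3.** If $y_k=\omega_k$, then $y_k\in C_k$ means $c(y_k)\le0$, and (2.1) shows that $y_k$ solves (1.1). As in [20], we therefore consider only runs that do not stop.

The points $y_k$ may lie outside $C$. The first lemma bounds the amount by which (1.1) can fail at such a point.

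**Lemma 3.4.** *Under Assumption 3.3, for all $x^*\in SOL(C,F)$ and $y\in\mathcal H$,*

$$\langle F(x^*),x^*-y\rangle\le M'[c(y)]_+.$$

*Proof.* We may assume $F(x^*)\ne0$. By (1.1), $x^*-tF(x^*)\notin C$ for every $t>0$. Letting $t\downarrow0$ gives $x^*\in\partial C$ and $c(x^*)=0$. Thus $g:=c'(x^*)$ satisfies $0<\|F(x^*)\|\le M'\|g\|$.

For $s>[c(y)]_+$, put $v:=y-x^*-sg/\|g\|^2$. By (2.2), $\langle g,v\rangle\le c(y)-s<0$, so $x^*+tv\in C$ for small $t>0$. Then (1.1) gives

$$0\le\langle F(x^*),v\rangle\le\langle F(x^*),y-x^*\rangle+M's.$$

Let $s\downarrow[c(y)]_+$. □

**Lemma 3.5.** *Let Assumptions 3.1–3.3 hold. Let $\{\omega_k\}$ be any sequence in $\mathcal H$, and define $y_k$ and $z_k$ by Step 2.*

(i) *$\|z_k-x^*\|^2\le\|\omega_k-x^*\|^2-\kappa r_k^2$ for every $x^*\in SOL(C,F)$.*

(ii) *If $\omega_k\rightharpoonup q$ and $r_k\to0$ along a subsequence, then $q\in SOL(C,F)$.*

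*Proof.* We have

$$c(y_k)\overset{(a)}{\le}c(\omega_k)+\langle c'(y_k),y_k-\omega_k\rangle\overset{(b)}{\le}\langle c'(y_k)-c'(\omega_k),y_k-\omega_k\rangle\le L_1r_k^2, \tag{3.3}$$

where (a) is (2.2) and (b) uses $y_k\in C_k$. Since $\omega_k-z_k=(\omega_k-\lambda_kF(\omega_k)-y_k)+\lambda_kF(y_k)$, (2.1) and monotonicity give

$$\langle\omega_k-z_k,x-y_k\rangle\le\lambda_k\langle F(y_k),x-y_k\rangle\le\lambda_k\langle F(x),x-y_k\rangle,\quad\forall x\in C. \tag{3.4}$$

(i) For $x=x^*$, the right side of (3.4) is at most $M\lambda_kr_k^2$, by Lemma 3.4 and (3.3). Expanding the squares and then using (3.1), we get

$$\begin{aligned}
\|z_k-x^*\|^2-\|\omega_k-x^*\|^2&=\|z_k-y_k\|^2-r_k^2+2\langle\omega_k-z_k,x^*-y_k\rangle\\
&\le\|z_k-y_k\|^2-r_k^2+2M\lambda_kr_k^2\le-\kappa r_k^2.
\end{aligned}$$

(ii) Along the subsequence, $y_k\rightharpoonup q$. So $c(q)\le0$, by (3.3) and weak lower semicontinuity. For $x\in C$, (3.4) and (3.2) give

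$$\langle F(x),x-y_k\rangle\ge-2r_k\|x-y_k\|/\underline\lambda.$$

In the limit $\langle F(x),x-q\rangle\ge0$, and Lemma 2.1 applies. □

**Remark 3.6.** The counterpart of (ii), [20, Lemma 3.6], is stated for arbitrary positive step sizes, and it fails in that generality. Take $\mathcal H=\mathbb R$, $F(x)=x$, $c(x)=x^2-4$, $\omega_k=1$ and $\lambda_k=1/k$. Then $r_k\to0$, but the only solution is $0$. The lower bound in (3.2) closes this small gap.

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold. Every infinite sequence $\{x_k\}$ produced by Algorithm 3.1 has a weak limit, and this limit solves $VI(C,F)$.*

*Proof.* Fix $x^*\in SOL(C,F)$ and put $a_k:=\|x_k-x^*\|^2$. Define

$$e_0:=[a_1-a_0]_+,\qquad e_k:=\alpha e_{k-1}+\frac{1+\alpha}{k^2}\quad(k\ge1).$$

With $M_3:=(1+\alpha)\pi^2/6$, summing geometric series gives

$$E:=\sum_{k\ge1}e_k=\frac{\alpha e_0+M_3}{1-\alpha}<+\infty. \tag{3.5}$$

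Suppose that $a_k-a_{k-1}\le e_{k-1}$, which is true for $k=1$. Then

$$\begin{aligned}
a_{k+1}+\kappa r_k^2&\overset{(c)}{\le}\|\omega_k-x^*\|^2\\
&=a_k+\alpha_k(a_k-a_{k-1})+(1+\alpha_k)\alpha_k\|x_k-x_{k-1}\|^2\overset{(d)}{\le}a_k+e_k,
\end{aligned} \tag{3.6}$$

where (c) is Lemma 3.5(i), and (d) uses $0\le\alpha_k\le\alpha$, $e_{k-1}\ge0$ and $\alpha_k\|x_k-x_{k-1}\|^2\le k^{-2}$. In particular $a_{k+1}-a_k\le e_k$, so (3.6) holds for all $k\ge1$ by induction.

Thus the nonnegative sequence $a_k+\sum_{i\ge k}e_i$ decreases by at least $\kappa r_k^2$ at step $k$. It follows that $\{a_k\}$ converges and

$$\kappa\sum_{k\ge1}r_k^2\le a_1+E. \tag{3.7}$$

So $\{x_k\}$ is bounded and $r_k\to0$. Since $\|\omega_k-x_k\|\le1/k$, Lemma 3.5(ii) places every weak cluster point of $\{x_k\}$ in $SOL(C,F)$.

Let $p$ and $q$ be two such points. As $x^*$ was arbitrary,

$$2\langle x_k,p-q\rangle=\|x_k-q\|^2-\|x_k-p\|^2+\|p\|^2-\|q\|^2$$

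converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. A bounded sequence with only one weak cluster point converges weakly to it. □

### 3.2 Convergence rate of Algorithm 3.1

**Theorem 3.8.** *In the setting of Theorem 3.7, for all $x^*\in SOL(C,F)$ and $k\ge1$,*

$$\min_{1\le i\le k}\|\omega_i-y_i\|^2\le\frac{(1-\alpha)\|x_1-x^*\|^2+\alpha\big[\|x_1-x^*\|^2-\|x_0-x^*\|^2\big]_++M_3}{(1-\mu^2)(1-\alpha)k},$$

*where $M_3=(1+\alpha)\pi^2/6$.*

*Proof.* The minimum is at most $k^{-1}\sum_{i\ge1}r_i^2$. Apply (3.7) and (3.5). □

Since $\alpha<1$, this implies [20, Theorem 3.8], with explicit constants.

## 4 Strong Convergence Algorithm

Let $f:\mathcal H\to\mathcal H$ have Lipschitz constant $\rho\in[0,1)$.

**Algorithm 4.1** ([20])**.** Take $x_0,x_1,\sigma,\gamma,\mu,M$ as in Algorithm 3.1, and any $\alpha\ge0$. Take $\beta_k\in(0,1)$ and $\varepsilon_k\ge0$ with

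$$\beta_k\to0,\qquad\sum_{k\ge1}\beta_k=+\infty,\qquad\varepsilon_k/\beta_k\to0.$$

**Step 1.** Put $\omega_k=x_k+\alpha_k(x_k-x_{k-1})$, where $\alpha_k=\min\{\alpha,\,\varepsilon_k/\|x_k-x_{k-1}\|\}$, read as $\alpha$ when $x_k=x_{k-1}$.

**Step 2.** Obtain $y_k$ and $z_k$ by Step 2 of Algorithm 3.1.

**Step 3.** Stop if $y_k=\omega_k$. Otherwise put $x_{k+1}=\beta_kf(z_k)+(1-\beta_k)z_k$.

**Remark 4.2.** In [20] it is also required that $\sum_k\varepsilon_k<+\infty$. The proof below does not need this.

**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold. Every infinite sequence $\{x_k\}$ produced by Algorithm 4.1 converges in norm to the unique point $x^*$ with $x^*=P_{SOL(C,F)}(f(x^*))$.*

*Proof.* By Lemma 2.1, $P_{SOL(C,F)}\circ f$ is a well-defined contraction, so $x^*$ exists and is unique. Put $u:=f(x^*)-x^*$, $s_k:=(1-\rho)\beta_k$ and $a_k:=\|x_k-x^*\|^2$. Then

$$\|x_{k+1}-x^*-\beta_ku\|=\|\beta_k(f(z_k)-f(x^*))+(1-\beta_k)(z_k-x^*)\|\le(1-s_k)\|z_k-x^*\|. \tag{4.1}$$

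Choose $R\ge\|x_1-x^*\|$ such that $\varepsilon_k+\beta_k\|u\|\le s_kR$ for all $k$. By Lemma 3.5(i),

$$\|z_k-x^*\|\le\|\omega_k-x^*\|\le\|x_k-x^*\|+\varepsilon_k,$$

so (4.1) gives $\|x_{k+1}-x^*\|\le(1-s_k)\|x_k-x^*\|+s_kR$. By induction, $\|x_k-x^*\|\le R$ for $k\ge1$. Hence $\{\omega_k\}$, $\{z_k\}$ and $\{f(z_k)\}$ are bounded. As $\varepsilon_k\le R$, we also have $\|\omega_k-x^*\|^2\le a_k+3R\varepsilon_k$. Therefore

$$a_{k+1}\le\|x_{k+1}-x^*-\beta_ku\|^2+2\beta_k\langle u,x_{k+1}-x^*\rangle\overset{(e)}{\le}(1-s_k)a_k+s_k\Omega_k, \tag{4.2}$$

where (e) uses (4.1), $(1-s_k)^2\le1-s_k$ and Lemma 3.5(i), and

$$\Omega_k:=\frac{2\langle u,x_{k+1}-x^*\rangle}{1-\rho}+\frac{3R\varepsilon_k}{s_k}-\frac{(1-s_k)\kappa r_k^2}{s_k}.$$

Fix $\eta>0$ and suppose that $\Omega_k>\eta$ along a subsequence. The first two terms of $\Omega_k$ are bounded and $s_k\to0$, so $r_k\to0$ along this subsequence. Passing to a further subsequence, we have $\omega_k\rightharpoonup q$, and $q\in SOL(C,F)$ by Lemma 3.5(ii). By (3.2),

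$$\|x_{k+1}-\omega_k\|\le\beta_k\|f(z_k)-z_k\|+2r_k,$$

so $x_{k+1}\rightharpoonup q$ along the same indices. Along them,

$$\eta\le\limsup\Omega_k\le\frac{2\langle u,q-x^*\rangle}{1-\rho}\le0,$$

where the last inequality is (2.1). This is a contradiction.

Hence $\Omega_k\le\eta$ for all large $k$, and for these $k$ (4.2) gives $a_{k+1}-\eta\le(1-s_k)(a_k-\eta)$. Since $\sum_ks_k=+\infty$, the products of the factors $1-s_k$ tend to $0$. So $\limsup_ka_k\le\eta$. As $\eta>0$ was arbitrary, $x_k\to x^*$. □

## 5 Conclusion

Under Assumptions 3.1–3.3, the three convergence theorems of [20] follow from the penalty bound of Lemma 3.4, the estimates (3.3) and (3.4), and one scalar recursion for each algorithm. The boundary condition $\|F\|\le M'\|c'\|$ has not been removed. It enters only through Lemma 3.4, so the proofs need it only at boundary points that solve (1.1).

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001) 3–11.

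[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] Y. Cao and K. Guo, On the convergence of inertial two-subgradient extragradient method for variational inequality problems, *Optimization* 69 (2020) 1237–1253.

[4] Y. Censor, A. Gibali and S. Reich, Extensions of Korpelevich's extragradient method for the variational inequality problem in Euclidean space, *Optimization* 61 (2012) 1119–1132.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] P.L. Combettes and L.E. Glaudin, Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, arXiv:1704.03563.

[7] M. Fukushima, A relaxed projection method for variational inequalities, *Math. Program.* 35 (1986) 58–70.

[8] S. He and T. Wu, A modified subgradient extragradient method for solving monotone variational inequalities, *J. Inequal. Appl.* 2017 (2017) 1–14.

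[9] S. He and H.K. Xu, Uniqueness of supporting hyperplanes and an alternative to solutions of variational inequalities, *J. Global Optim.* 57 (2013) 1375–1384.

[10] J.J. Maulén, I. Fierro and J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[12] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* 241 (2000) 46–55.

[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967) 591–597.

[14] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970) 75–88.

[15] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* 75 (2012) 742–750.

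[16] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999) 323–345.

[17] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[18] H.K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002) 240–256.

[19] Y. Yao, Y.C. Liou and M. Postolache, Self-adaptive algorithms for the split problem of the demicontractive operators, *Optimization* 67 (2018) 1309–1319.

[20] Y. Zhang, D. Yang and Y. Zhang, Relaxation inertial projection algorithms for solving monotone variational inequality problems, *Pac. J. Optim.* 19 (2023) 507–528.
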